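# The value of agent selection in Thompson sampling for linear quadratic mean-field teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning to control a linear quadratic (LQ) mean-field team of $n$ agents when only $q$ agents per step are used to update the model. The Thompson sampling algorithm TSDE-MF of Gagrani et al. uses the single agent of largest leverage. We determine what this choice is worth. With the $q$ agents of largest leverage, the regret of the relative systems at horizon $T$ has exact order $\sqrt{T/(q\log(en/q))}$, and no selection rule gives the algorithm a smaller order. With fixed or random agents, the order is $\sqrt{T/q}$. In particular, the original algorithm has regret $\Theta(\sqrt{T/\log n})$. We also show that its Gaussian belief is not the posterior, because the act of selection carries information. For scalar agents and $n$ polynomial in $T$, the minimax regret attainable from the same selected data is $\Theta(\sqrt T/\log n)$.

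## 1 Introduction

Linear systems with quadratic costs are the standard test case for learning in control. For a single unknown system, regret $\tilde O(\sqrt T)$ is attained by optimism (Abbasi-Yadkori and Szepesvári, 2011), by certainty equivalence (Simchowitz and Foster, 2020), and by Thompson sampling (TS) (Ouyang et al., 2020). The order $\sqrt T$ cannot be improved in general.

In a large population, the dependence on the number $n$ of agents matters as well. Gagrani et al. (2020) proposed the algorithm TSDE-MF for mean-field teams and stated a Bayesian regret bound $\tilde O(\sqrt T)$ that does not grow with $n$. At each step, their algorithm updates its belief about the local dynamics from one agent: the one whose regressor $z$ has the largest *leverage* $z^\top\Sigma z$, where $\Sigma$ is the current covariance. Sudhakara et al. (2021) use the same rule for networks.

The rule was introduced to make one step of a proof work. Gagrani et al. report that in simulations it beats a fixed or random agent and is slightly worse than using all agents. They give no bounds for these alternatives.

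We ask how much is gained by choosing the agent. There are two obstacles. First, the gain turns out to be logarithmic, so $\tilde O$ bounds cannot detect it. Second, the belief maintained by TSDE-MF is not the posterior (Proposition 1), so the usual Bayesian analysis does not apply.

Our main contribution is a set of matching upper and lower bounds for the part of the regret that depends on the rule.

| Data used at each step | Learner | Order of regret |
|---|---|---|
| One fixed or random agent | TS | $\sqrt T$ |
| Agent of largest leverage | TS | $\sqrt{T/\log n}$ |
| $q$ agents of largest leverage | TS | $\sqrt{T/(q\log(en/q))}$ |
| All agents | TS | $\sqrt{T/n}$ |
| Agent of largest leverage (scalar model, $n$ polynomial in $T$) | Best common-gain policy | $\sqrt T/\log n$ |

The TS lower bound holds for every selection rule, so the leverage rule is order optimal for TSDE-MF. The last row shows that the Gaussian update nevertheless loses a factor $\sqrt{\log n}$.

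Existing analyses do not give these rates. The frequentist TS bounds of Abeille and Lazaric (2018) and Kargin et al. (2022) inflate the sampling covariance and contain logarithmic factors. The Bayesian $O(\sqrt T)$ bound of Kim et al. (2024) uses injected noise. All three concern one system. For $n$ systems with a shared representation, Lee et al. (2024) obtain a leading term $\sqrt{T/n}\,\log^2(nT)$ using data from all systems.

The closest antecedents of the logarithmic gain are in static regression. Leverage selection is the greedy design rule of Wynn (1970), and Wang et al. (2019) show that keeping extreme Gaussian covariates reduces variance by a factor of order $\log n$. In control, the regressors are generated by the learner's own errors, and their information has to be balanced against their cost.

## 2 Background on mean-field teams

### 2.1 Mean-field teams model

TSDE-MF learns the local dynamics of each type separately, so we consider one type with $n\ge2$ agents. With several types, the bounds add.

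**Dynamics and cost:** Agent $i$ has state $x^i_t\in\mathbb R^{d_x}$ and control $u^i_t\in\mathbb R^{d_u}$. Bars denote averages over agents. The dynamics are
$$x^i_{t+1}=Ax^i_t+Bu^i_t+\mathsf D\bar x_t+\mathsf E\bar u_t+w^i_t+v_t ,$$
where $v_t$ is a common noise. The local noises are i.i.d. Gaussian and are scaled so that $w^i_t\sim\mathcal N(0,I)$. The initial states are i.i.d. $\mathcal N(0,\mathsf X_1)$ with $\mathsf X_1\succ0$. The per-step cost is the average of $(x^i_t)^\top\mathsf Qx^i_t+(u^i_t)^\top\mathsf Ru^i_t$, plus a quadratic function of $(\bar x_t,\bar u_t)$.

**Relative systems:** Let $\breve x^i_t=x^i_t-\bar x_t$, and define $\breve u^i_t$ and $\breve w^i_t$ similarly. With $\theta^\top=[A,B]$ and $\breve z^i_t=(\breve x^i_t,\breve u^i_t)\in\mathbb R^d$, where $d=d_x+d_u$,
$$\breve x^i_{t+1}=\theta^\top\breve z^i_t+\breve w^i_t .$$

### 2.2 Planning solution and regret

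The control problem splits into a mean-field part and a relative part (Arabneydi and Mahajan, 2016). For a parameter $\phi^\top=[A_\phi,B_\phi]$, let $S(\phi)$ solve the Riccati equation with costs $\mathsf Q,\mathsf R$, and put
$$L(\phi)=-(\mathsf R+B_\phi^\top S(\phi)B_\phi)^{-1}B_\phi^\top S(\phi)A_\phi,\qquad P(\phi)=\begin{bmatrix}I\\L(\phi)\end{bmatrix},\qquad F(\phi)=\phi^\top P(\phi).$$
The optimal relative control is $\breve u^i_t=L(\theta)\breve x^i_t$.

The regret of TSDE-MF splits in the same way, and its mean-field part does not depend on the selection rule. We therefore study
$$\breve R(T;\theta)=\mathbb E_\theta\sum_{t=1}^T\frac1n\sum_i\big[(\breve x^i_t)^\top\mathsf Q\breve x^i_t+(\breve u^i_t)^\top\mathsf R\breve u^i_t\big]-T\big(1-\tfrac1n\big)\operatorname{Tr}S(\theta)$$
and its average $\breve R(T)$ over the prior. **From now on, $x,u,z,w$ denote the relative variables.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_V^2=\operatorname{Tr}(X^\top VX)$.

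## 3 Learning from selected agents

We impose the following assumptions.

- **(A1)** $\mathsf Q\succ0$ and $\mathsf R\succ0$.
- **(A2)** $\theta$ lies in a known compact convex set $\Theta$ of stabilizable parameters with nonempty interior.
- **(A3)** There is $\delta<1$ such that $\|\psi^\top P(\phi)\|\le\delta$ for all $\phi,\psi\in\Theta$.

These are the assumptions of Gagrani et al. with convexity added. The norm neighborhoods that they give as examples are convex.

**Selection rules:** A rule chooses a set $J_t$ of $q$ agents. It may use private randomness and the whole history up to and including $(z^i_t)_i$. We single out three rules:

- The *fixed* rule always uses the same set.
- The *random* rule draws a uniform set independently at each step.
- The *leverage* rule takes the $q$ largest values of $(z^i_t)^\top\Sigma_tz^i_t$, with $\Sigma_t$ defined next.

**Prior and beliefs:** Starting from $\mu_1$ and $V_1\succ0$, let $\Sigma_t=V_t^{-1}$ and
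$$V_{t+1}=V_t+\sigma^{-2}\sum_{j\in J_t}z^j_t(z^j_t)^\top,\qquad V_{t+1}\mu_{t+1}=V_t\mu_t+\sigma^{-2}\sum_{j\in J_t}z^j_t(x^j_{t+1})^\top .$$
The belief $p_t$ has density proportional to $\exp(-\frac12\|\phi-\mu_t\|_{V_t}^2)$ on $\Theta$, and $p_1$ is the prior. We allow any $\sigma^2\in[\frac12,1]$. The original algorithm uses the leverage rule with $q=1$ and $\sigma^2=1-\frac1n$. Taking $q=n$ and $\sigma=1$ gives the exact posterior based on all agents.

**The Thompson sampling algorithm:** Episode $k$ starts at $t_k$ and has length $T_k$, with $t_1=1$ and $T_0=1$. Its *planned length* is $\ell_k=T_{k-1}+1$. The algorithm draws $\theta_k\sim p_{t_k}$ and applies $u^i_t=L(\theta_k)x^i_t$ to all agents until
$$t_{k+1}=\min\{t>t_k:\ t=t_k+\ell_k\ \text{ or }\ \det V_t>2\det V_{t_k}\}.$$

Lemma 1 of Gagrani et al. identifies $p_t$ with the conditional law of $\theta$ given the selected transitions, and their regret proof uses this. Under the leverage rule, however, $p_t$ is built from a partial likelihood in the sense of Cox (1975).

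**Proposition 1.** *For the original algorithm with $d_x=d_u=1$ and $n=3$, the belief $p_3$ differs with positive probability from the law of $\theta$ given the two selected transitions.*

*Proof.* For scalar states, the rule selects the largest $|x^i_t|$. Let $j$ be selected at time 1, and let $F=A+BL(\theta_1)$. The other two states at time 2 are $-x^j_2/2\pm(Fy+\zeta)$. Here $y\ne0$ is half their initial difference, and $\zeta\sim\mathcal N(0,\frac12)$ is independent of $(x_1,w^j_1)$.

Thus $j$ is selected again exactly when $|Fy+\zeta|\le|x^j_2|/2$. This event is visible in the data, since the second transition then starts where the first ends. On it, the likelihood is the product of the two Gaussian transition densities, factors free of $\theta$, and the conditional probability of the event. The last factor is strictly decreasing in $|F|$, and $p_3$ omits it. ∎

**Regret bounds:** Define the effective number of agents by
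$$g=\begin{cases}q&\text{for the fixed and random rules,}\\ q\log(en/q)&\text{for the leverage rule and all other rules.}\end{cases}$$
Put $\lambda=\log(egT)$, $\alpha=\|A\|$, and $\rho=\min\{1,\alpha,\operatorname{dist}(\theta,\partial\Theta)\}$, with distance in the Frobenius norm. Positive constants $c,C$ depend only on $\Theta,\mathsf Q,\mathsf R,\delta,\mu_1,V_1,\mathsf X_1$. They do not depend on $n,q,T,\theta$ or the rule.

**Theorem 1.** *Under (A1)–(A3), the fixed, random and leverage rules satisfy:*

1. *$\breve R(T;\theta)\le C\alpha\sqrt{T/g}+C\lambda^6/\rho^6$ whenever $\rho>0$;*
2. *$\breve R(T;\theta)\le C\lambda^2\sqrt T$ for every $\theta\in\Theta$.*

**Theorem 2.** *Under (A1)–(A3), for every selection rule and every $\theta$ with $\rho>0$,*
$$\breve R(T;\theta)\ge c\|L(\theta)\|\sqrt{T/g}-C\lambda^3/\rho^2 .$$

**Corollary 1.** *For the fixed, random and leverage rules,*
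$$c\sqrt{T/g}-C\lambda^3\le\breve R(T)\le C\sqrt{T/g}+Cg^3\lambda^{18}.$$
*The lower bound holds for every rule.*

For the original algorithm, $g=\log(en)$ and both remainders are polylogarithmic. Thus the $\sqrt T$ dependence stated by Gagrani et al. holds for convex $\Theta$ despite Proposition 1, and its coefficient has exact order $1/\sqrt{\log n}$.

Our last result measures what the partial likelihood discards. Let $d_x=d_u=1$ and $j_t=\arg\max_i|x^i_t|$. Let $\mathcal L$ be the compact interval of gains $L$ such that $|A_\phi+B_\phi L|\le(1+\delta)/2$ for all $\phi\in\Theta$. Consider all policies $u^i_t=L_tx^i_t$ in which $L_t\in\mathcal L$ depends only on $n$, $T$, private randomness, and the observations
$$O_s=(j_s,\,x^{j_s}_s,\,x^{j_{s-1}}_s),\qquad s\le t,$$
with the last entry omitted for $s=1$. The original algorithm is such a policy. Let $R^*(T,n)$ be the infimum of $\sup_{\theta\in\Theta}\breve R(T;\theta)$ over this class.

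**Theorem 3.** *Under (A1)–(A3) with $d_x=d_u=1$,*
$$R^*(T,n)\le C\frac{\sqrt T}{\log n}+C\log^2(nT).$$
*If $n\ge C\log(eT)$, then also $R^*(T,n)\ge c\sqrt T/\log(nT)-C$.*

The two bounds match when $T^a\le n\le T^b$ for fixed $0<a\le b$. The proof is in Appendix B.

## 4 Regret analysis

Fix $\theta$ and define
$$\Phi_t=\log\det(V_1^{-1}V_t),\qquad\beta_t=\|\mu_t-\theta\|_{V_t},\qquad H_t(\phi)=\|P(\phi)^\top\Sigma_tP(\phi)\|.$$
The gain error and the prediction error of a sample $\phi$ are
$$\varepsilon(\phi)=\|L(\phi)-L(\theta)\|,\qquad e(\phi)=\|(\phi-\theta)^\top P(\phi)\|\le\|\phi-\theta\|_{V_t}\sqrt{H_t(\phi)}.\tag{1}$$

Let $k(t)$ be the episode containing $t$. Put $\varepsilon_t=\varepsilon(\theta_{k(t)})$, $H^{(k)}=H_{t_k}(\theta_k)$, and $U=\mathbb E\sum_{t\le T}\varepsilon_t^2$. Let $\mathcal G_k$ be the history of all agents just before $\theta_k$ is drawn. Since episode lengths increase by at most one,
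$$\ell_k\le3\sqrt{t_k},\qquad\sum_{k:\,t_k\le t}\ell_k\le2t.\tag{2}$$

### 4.1 Preliminary results

The following lemmas are proved in Appendix A. Except for Lemma 3, they hold for every rule.

**Lemma 1.** *We have $\mathbb E\sum_{j\in J_t}\|x^j_t\|^2\le Cg$ and $\mathbb E\Phi_T\le C\lambda$. Moreover,*
$$\mathbb E\sum_{t\le T}\varepsilon_t^2\sum_{j\in J_t}\|x^j_t\|^2\le Cg(U+\lambda^3),\qquad cU-C\lambda\le\breve R(T;\theta)\le C\min\{T,U+\lambda^3\}.$$

**Lemma 2.**

1. *For each deterministic $D\succ0$ there is a random variable $Z\ge0$ with $\mathbb P(Z>z)\le1/z$ such that, for all $t$ and with $N=D^{-1/2}V_tD^{-1/2}$,*
$$1+\beta_t^2\le C\log(2+\|N\|+\|N^{-1}\|+Z).$$
2. *$\mathbb E_{\phi\sim p_t}\|\phi-\theta\|_{V_t}^2\le C(1+\beta_t^2)$.*
3. *On an event $\mathcal E$ of probability at least $1-3T^{-2}$, the quantities $\Phi_T$, $\beta_t^2$ and $\|\theta_k-\theta\|^2_{V_{t_k}}$ are at most $C_0\lambda$ for all $t,t_k\le T$.*

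Call a time $t$ *typical* if $\beta_t^2\le C_0\lambda$. Lemma 1 limits the information supplied by a rule to that of about $g$ agents. The next lemma shows that the three named rules supply this much.

**Lemma 3.** *For the fixed, random and leverage rules, given $\mathcal G_k$ and $\theta_k$, with probability at least $c$,*
$$\Phi_{t_{k+1}}-\Phi_{t_k}\ge c\min\{1,g\ell_kH^{(k)}\}.$$
*Moreover, $\mathbb E\sum_{t_k\le T}\min\{1,\ell_kH^{(k)}\}\le C\lambda$ and $\mathbb E\sum_{t\le T}H^{(k(t))}\le C\lambda$.*

**Lemma 4.** *On $\Theta$, $\|L(\phi)\|\le C\|A_\phi\|$ and $c\|A_\phi\|\le\|F(\phi)\|\le C\|A_\phi\|$. For $\psi,\psi'\in\Theta$, put $\Delta=\psi'-\psi$ and*
$$\eta=\|\Delta^\top P(\psi)\|,\qquad\eta'=\|\Delta^\top P(\psi')\|,\qquad Y=Y(\psi,\psi')=\|(B_{\psi'}-B_\psi)^\top S(\psi)F(\psi)\|.$$
*Then*
$$\|L(\psi')-L(\psi)\|\le C(Y+\eta),\qquad Y\le C(\|L(\psi')-L(\psi)\|+\eta),\tag{3}$$
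$$Y^2\le C(\|A_\psi\|+\|\Delta\|)(\eta+\eta').\tag{4}$$

The next lemma replaces the Bayesian identity that Proposition 1 rules out. Call a random point *dominated* if its law is at most $Cp_t$. Put $\tau=1/(2\lambda)$.

**Lemma 5.** *Fix the belief at a typical time $t$, draw $\phi\sim p_t$, and let $\psi=\phi+\tau(\theta-\phi)$.*

1. *The point $\psi$ is dominated.*
2. *Fix a unit vector $v=(v_x,v_u)\in\mathbb R^d$ and let $a=\min\{\tau\rho,(v^\top V_tv)^{-1/2}\}$. There is a unit vector $h=h(\psi)\in\mathbb R^{d_x}$ such that $\psi'=\psi+avh^\top$ lies in $\Theta$, is dominated, and satisfies $Y(\psi,\psi')\ge ca\|v_u\|\|A_\psi\|$.*

**Lemma 6.** *Fix $c_1,C_1>0$. Suppose events $\mathcal A_k\in\mathcal G_{k+1}$ satisfy $\mathbb P(\mathcal A_k\mid\mathcal G_k)\ge c_1$ whenever $t_k$ is typical. Fix $t\in[C\lambda^2,T]$, and consider the episodes with $t/2\le t_k<t$ for which $\mathcal A_k$ occurs. On $\mathcal E$, outside an event of probability $T^{-3}$, their total planned length is at least $ct$, even after any $C_1\lambda$ of them are discarded. Here $c,C$ may depend on $c_1,C_1$.*

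### 4.2 Proof of Theorem 1, part 1

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma_t$, and put
$$m_t=\max\{s_{d_u+1},\ \alpha^2s_1\min(s_1,\tau^2\rho^2)\}.$$
This quantity is nonincreasing in $t$.

**Step 1: sampling explores.** We claim that at a typical time,
$$p_t\{\phi:H_t(\phi)\ge cm_t\}\ge c.\tag{5}$$
The matrix $P(\phi)$ has $d_x$ singular values, all at least one. So $H_t(\phi)\ge s_{d_u+1}$ for every $\phi$, by the Courant–Fischer theorem.

For the other term, apply Lemma 5 with $v$ a top eigenvector of $\Sigma_t$, so that $a^2=\min(s_1,\tau^2\rho^2)$. Let $b=\max\{\|v^\top P(\psi)\|,\|v^\top P(\psi')\|\}$. Then $\max\{H_t(\psi),H_t(\psi')\}\ge s_1b^2$. By Lemma 2, $\|\psi-\theta\|_{V_t}^2\le C\lambda$ with probability at least $\frac12$. On this event there are three cases.

- If $\|v_u\|$ is below a small constant, then $b\ge\frac12\ge c\alpha a$.
- If $\|A_\psi\|$ is below a small multiple of $\alpha$, then so are $\|L(\psi)\|$ and $\|F(\psi)\|$. Hence $e(\psi)=\|A+BL(\psi)-F(\psi)\|\ge\alpha/2$. By (1), $H_t(\psi)\ge c\alpha^2/\lambda\ge c\alpha^2s_1a^2$.
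- Otherwise $\|\Delta\|=a\le\alpha\le C\|A_\psi\|$, and (4) gives $a^2\|A_\psi\|^2\le C\|A_\psi\|ab$. Thus $b\ge c\alpha a$.

In every case, one of the two dominated points has $H_t\ge c\alpha^2s_1a^2$. This proves (5).

**Step 2: information grows at rate $g$.** By (5) and Lemma 3, Lemma 6 applies to the events
$$\mathcal A_k=\{\Phi_{t_{k+1}}-\Phi_{t_k}\ge c\min(1,g\ell_km_{t_k})\}.$$
Discard the last episode of the window and those in which the minimum equals one. There are at most $1+C\Phi_T\le C\lambda$ of these. We obtain an event $\mathcal E'\subset\mathcal E$ of probability at least $1-4T^{-2}$ on which
$$gt\,m_t\le C(\Phi_t-\Phi_{t/2})\qquad\text{for all powers of two }t\in[C\lambda^2,T].\tag{6}$$

In the rest of the proof, $t\le T$ is a power of two. On $\mathcal E'$, (6) gives $m_t\le C\lambda/t$. Since $\alpha\ge\rho$, it follows that for $t\ge t^\circ:=C\lambda^5/\rho^6$,
$$s_1\le\tau^2\rho^2,\qquad m_t=\max\{s_{d_u+1},\alpha^2s_1^2\}.\tag{7}$$

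**Step 3: removing the logarithm.** Define the deterministic matrix $D_t\succ0$ by
$$z^\top D_t^{-1}z=\frac{\|x\|^2}{gt}+\frac{\|u-L(\theta)x\|^2}{\alpha\sqrt{gt}},\qquad z=(x,u).$$
Then $\det D_t=\alpha^{d_u}(gt)^\kappa$, where $\kappa=d_x+d_u/2$. Let $y_t=\log\det(D_t^{-1}V_t)$. By (7), $\det\Sigma_t\le\alpha^{-d_u}m_t^\kappa$. Together with (6), this gives, on $\mathcal E'$ and for $t\ge t^\circ$,
$$e^{-y_t/\kappa}\le gt\,m_t\le C(y_t-y_{t/2}+\kappa\log2).\tag{8}$$

For a large constant $C_2$, (8) shows that $y_t\le-C_2$ implies $y_{t/2}\le2y_t$. If also $t\ge2^jt^\circ$, iteration gives $y_{t/2^j}\le-2^jC_2$. But $y_s\ge-C\lambda$ for every $s\le T$, since $V_s\succeq V_1$. Therefore, on $\mathcal E'$,
$$y_t,\ y_{t/2}\ge-C_2\qquad\text{for }t\ge t^*:=C\lambda^6/\rho^6.\tag{9}$$

Fix $t\ge t^*$. Put $\nu_t=2+\operatorname{Tr}(D_t^{-1}V_{\min(2t,T)})$ and $r_t=\alpha\sqrt{t/g}$. Lemma 1 gives
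$$\mathbb E\nu_t\le C+C(U+\lambda^3)/r_t.\tag{10}$$

Consider an episode with $t\le t_k<2t$ and $t_k\le T$. On $\mathcal E'$, the matrix $N=D_t^{-1/2}V_{t_k}D_t^{-1/2}$ has norm at most $\nu_t$ and determinant at least $e^{-C_2}$. So $\|N^{-1}\|\le C\nu_t^{d-1}$. Also $y_t\le d\log\nu_t$. Let $Z_t$ be the variable of Lemma 2 for $D=D_t$. Then (7)–(9) and Lemma 2 give, on $\mathcal E'$,
$$\alpha^2\|\Sigma_{t_k}\|\le C\frac{r_t}{t}\sqrt{\log\nu_t},\qquad1+\beta_{t_k}^2\le C\log(\nu_t+Z_t).\tag{11}$$

**Step 4: a self-bounding inequality.** For the same episodes, (7) implies $\|\theta_k-\theta\|^2\le C\lambda\tau^2\rho^2\le C\alpha^2$ on $\mathcal E'$. Hence $\|A_{\theta_k}\|\le C\alpha$. Apply (3) to the pair $(\theta_k,\theta)$ and use (1):
$$\varepsilon(\theta_k)^2\le C\alpha^2\|\Sigma_{t_k}\|\,\|\theta_k-\theta\|_{V_{t_k}}^2\mathbf 1\{t_k\text{ typical}\}+C\lambda H^{(k)}\qquad\text{on }\mathcal E'.$$
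By Lemma 3, the last term contributes at most $C\lambda^2$ to $U$. The complement of $\mathcal E'$ contributes at most $C$. Episodes that start before the first block $[t,2t)$ with $t\ge t^*$ contribute at most $Ct^*$.

In the first term, bound the episode length by $\ell_k$ and condition on $\mathcal G_k$. By Lemma 2, the block $[t,2t)$ contributes at most
$$C\,\mathbb E\sum_{k\text{ in the block}}\ell_k\,\alpha^2\|\Sigma_{t_k}\|(1+\beta_{t_k}^2)\mathbf 1\{t_k\text{ typical}\}.$$
By (2), this sum is always at most $Ct\lambda$. On $\mathcal E'$, (11) bounds it by
$$Cr_t\log^{3/2}(\nu_t+Z_t)\le Cr_t(\sqrt{\nu_t}+\sqrt{Z_t}).$$
Use (10) and $\mathbb E\sqrt{Z_t}\le2$, and sum the geometric series over $t$:
$$U\le Cr_T+C\sqrt{r_T(U+\lambda^3)}+Ct^*.$$
Thus $U\le C(r_T+t^*)$, and Lemma 1 completes the proof. ∎

### 4.3 Proof of Theorem 1, part 2

At a typical time, take $\phi$ and $\psi$ as in Lemma 5. For the pair $(\phi,\psi)$ we have $\eta=\tau e(\phi)$, $\eta'=\frac\tau{1-\tau}e(\psi)$, and $Y(\phi,\psi)=\tau Y(\phi,\theta)$. So (4) gives
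$$Y(\phi,\theta)^2\le C\lambda(e(\phi)+e(\psi)).$$
By (3) and domination, $\mathbb E_{p_t}\varepsilon(\phi)^2\le C\lambda\,\mathbb E_{p_t}e(\phi)$. Hence
$$U\le C+C\lambda\,\mathbb E\sum_{t_k\le T}\ell_ke(\theta_k).$$

On $\mathcal E$, (1) gives $e(\theta_k)\le C\min\{1,\sqrt{\lambda H^{(k)}}\}$. With $\xi_k=\min\{1,\ell_kH^{(k)}\}$, it follows that
$$\ell_ke(\theta_k)\le C(\sqrt{\lambda\ell_k\xi_k}+\ell_k\xi_k).$$
Cauchy–Schwarz, (2) and Lemma 3 bound the expected sum by $C\lambda\sqrt T$. By Lemma 1,
$$\breve R(T;\theta)\le C\min\{T,\lambda^2\sqrt T+\lambda^3\}\le C\lambda^2\sqrt T.\qquad∎$$

### 4.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We may assume $T\ge C\lambda^2$, since otherwise the claim follows from $\breve R(T;\theta)\ge-C\lambda$. As in Simchowitz and Foster (2020), we perturb in a direction that the optimal controller does not excite.

Fix a unit vector $v=(-L(\theta)^\top v_u,v_u)$. Then $\|v_u\|\ge c$ and $\|v^\top P(\phi)\|\le\varepsilon(\phi)$. By Lemma 1,
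$$\mathbb E\,v^\top V_Tv\le Cg(U+\lambda^3).\tag{12}$$

At a typical time $t$, apply Lemma 5 with this $v$, and write $a_t$ for its step size. If $\|A_\psi\|$ is below a small multiple of $\|L(\theta)\|$, then $\varepsilon(\psi)\ge\|L(\theta)\|/2$. Otherwise, (3) and $\eta\le\varepsilon(\psi)$ give
$$ca_t\|L(\theta)\|\le Y\le C(\varepsilon(\psi)+\varepsilon(\psi')).$$
By domination, Lemma 6 applies to $\mathcal A_k=\{\varepsilon(\theta_k)\ge ca_{t_k}\|L(\theta)\|\}$.

Use that lemma with $t=T$. Discard the last episode of the window and the at most $C\lambda$ episodes ended by the determinant criterion. The remaining episodes run for their planned lengths, and $a_{t_k}\ge a_T$. By (12) and Markov's inequality, with probability at least $\frac14$,
$$\sum_{t\le T}\varepsilon_t^2\ge cT\|L(\theta)\|^2a_T^2\ge\frac{cT\|L(\theta)\|^2}{\lambda^2/\rho^2+g(U+\lambda^3)}.$$
Taking expectations gives $g(U+\lambda^3/\rho^2)^2\ge cT\|L(\theta)\|^2$. Now apply Lemma 1. ∎

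*Proof of Corollary 1.* The prior has a bounded density on a convex body, so $p_1\{\rho\le r\}\le Cr$. Take $r=1/(\lambda^2\sqrt g)$. For the upper bound, use part 2 of Theorem 1 on $\{\rho\le r\}$ and part 1 elsewhere.

For the lower bound, note that $L(\theta)\ne0$ when $A$ is invertible and $B\ne0$. So $\rho$ and $\|L(\theta)\|$ are bounded below on some ball in $\Theta$. Use Theorem 2 on that ball and $\breve R(T;\theta)\ge-C\lambda$ elsewhere. ∎

## 5 Conclusion

For TSDE-MF, choosing $q$ of $n$ agents by leverage is worth $q\log(en/q)$ agents chosen blindly, and no rule is worth more. In the scalar model with $n$ polynomial in $T$, a learner that also uses the size of the selected state makes one agent worth $\log^2n$, and this is optimal.

We have not tracked how the constants depend on the dimensions, so we do not recover the dimension dependence stated by Gagrani et al. It remains open whether Theorem 3 extends to vector states, and whether sampling from the exact posterior attains its rate.

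## Appendix A: Proofs of the preliminary results

By continuity, $S(\cdot)$ and $L(\cdot)$ are bounded on $\Theta$. Let $\mathcal F_t$ be the history up to the choice of $J_t$. It determines $V_{t+1}$ and whether $t+1$ starts an episode, and it is independent of $w_t$.

A time is *inner* if it does not start an episode. An episode is *interrupted* if it triggers the determinant criterion or contains $T$. Up to time $T$ there are at most $1+2\Phi_T$ interrupted episodes. Every other episode has length $\ell_k\ge2$, so at least half of its times are inner.

### A.1 Proof of Lemma 1

For a collection $x=(x^i)_i$, define a seminorm $|x|$ as follows:

- for the fixed rule, $|x|^2=\sum_{j\in J}\|x^j\|^2$;
- for the random rule, $|x|^2=\frac qn\sum_i\|x^i\|^2$;
- otherwise, $|x|^2=\max_{|J|=q}\sum_{j\in J}\|x^j\|^2$.

It suffices to prove the bounds on selected states with $|x_t|^2$ in place of $\sum_{j\in J_t}\|x^j_t\|^2$.

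Choose $c$ with $\mathbb Ee^{c\|w^i_t\|^2}\le2$. By convexity, $\mathbb Ee^{c|w_t|^2/q}$ is at most $2$ in the first two cases and at most $2n/q$ in the third. Jensen's inequality then gives $\mathbb Ee^{c|w_t|^2/g}\le e$ in all cases. The same argument applies to $x_1$.

By (A3), $|x_{t+1}|\le\delta|x_t|+|w_t|$. So $|x_t|$ has sub-Gaussian norm at most $C\sqrt g$, and
$$\mathbb E|x_t|^2\le Cg,\qquad\mathbb E\Big(\max_{t\le T}|x_t|^2-Cg\lambda\Big)_+\le g/T.\tag{13}$$
It follows that $\mathbb E\operatorname{Tr}V_T\le CgT$, and hence $\mathbb E\Phi_T\le C\lambda$.

Sum the inequality $|x_{t+1}|^2\le\delta|x_t|^2+|w_t|^2/(1-\delta)$ within each episode to get
$$\sum_{t\le T}\varepsilon_t^2|x_t|^2\le C\sum_{t\le T}\varepsilon_t^2|w_t|^2+C\sum_{t_k\le T}\varepsilon_{t_k}^2|x_{t_k}|^2.\tag{14}$$
The first term has expectation at most $CgU$. By (13), the second has expectation at most $Cg+Cg\,\mathbb E\sum_k\lambda\varepsilon_{t_k}^2$.

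In the last expectation, episodes with at least $\lambda$ steps up to time $T$ contribute at most $U$. Lengths increase by one between interruptions, so there are at most $C\lambda(1+\Phi_T)$ shorter episodes. They contribute at most $C\lambda^3$. This proves the weighted bound.

Finally, completing the square in the Bellman equation gives
$$\breve R(T;\theta)=\mathbb E\sum_{t\le T}\frac1n\sum_i\|u^i_t-L(\theta)x^i_t\|^2_{\mathsf R+B^\top S(\theta)B}+O(1),\tag{15}$$
where the remainder consists of the initial and terminal values. The preceding argument, with $|x|^2=\frac1n\sum_i\|x^i\|^2$ and the factor $g$ replaced by $1$, gives both upper bounds on the regret.

At an inner time, the gain is $\mathcal F_{t-1}$-measurable, and $x^i_t$ has conditional covariance at least $I/2$. So the conditional mean of the summand in (15) is at least $c\varepsilon_t^2$. Since
$$\sum_{t\le T}\varepsilon_t^2\le2\sum_{t\le T\text{ inner}}\varepsilon_t^2+C(1+\Phi_T),$$
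the lower bound follows. ∎

### A.2 Proof of Lemma 2

For part 1 we use the method of mixtures, as in Abbasi-Yadkori et al. (2011), over a sequence of scales. Let $\Xi_t=\sigma^{-2}\sum_{s<t}\sum_{j\in J_s}z^j_s(w^j_s)^\top$. Then $\beta_t\le C+\|\Xi_t\|_{\Sigma_t}$.

The joint covariance of the relative noises is at most the identity, and $\sigma^{-2}\le2$. So $\exp(\operatorname{Tr}(\Gamma^\top\Xi_t)-\|\Gamma\|^2_{V_t-V_1})$ is a supermartingale for every matrix $\Gamma$. Mix it over the Gaussian densities proportional to $\exp(-2^{-j}\|\Gamma\|_D^2)$, $j\ge1$, with weights $2^{-j}$. Let $Z$ be the supremum of the mixture over time. The maximal inequality gives $\mathbb P(Z>z)\le1/z$.

Gaussian integration gives, for all $j$ and $t$,
$$\tfrac14\|\Xi_t\|^2_{(2^{-j}D+V_t)^{-1}}\le\log(2^jZ)+\tfrac{d_x}2\log\det(I+2^jN).$$
Take the smallest $j\ge1$ with $2^j\ge\|N^{-1}\|$. The left side is then at least $\frac18\|\Xi_t\|^2_{\Sigma_t}$, which proves part 1.

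Let $f(\phi)=\frac12\|\phi-\mu_t\|^2_{V_t}$. By convexity, $e^{-f(\phi)/2}\le e^{f(\theta)/2}e^{-f((\phi+\theta)/2)}$, and $(\phi+\theta)/2\in\Theta$. Integration over $\Theta$ gives
$$\mathbb E_{p_t}e^{f(\phi)/2}\le2^{dd_x}e^{\beta_t^2/4}.\tag{16}$$
Since $\|\phi-\theta\|^2_{V_t}\le4f(\phi)+2\beta_t^2$, part 2 follows from Jensen's inequality.

For part 3, use Markov's inequality for $\operatorname{Tr}V_T$, then part 1 with $D=V_1$, and then (16) with a union bound over at most $T$ samples. ∎

### A.3 Proof of Lemma 3

Let $\zeta^1,\dots,\zeta^n$ be i.i.d. standard normal. For a fixed set $J$ of size $q$, the sum $\sum_{j\in J}(\zeta^j-\bar\zeta)^2$ has mean at least $q/2$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds $cq$ with probability at least $c$.

We also have
$$\mathbb P\Big(\max_{|J|=q}\sum_{j\in J}(\zeta^j-\bar\zeta)^2\ge cq\log(en/q)\Big)\ge c.\tag{17}$$
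For bounded $n/q$, this follows from the previous bound. For large $n/q$, put $b=\sqrt{\log(n/q)}$. The number of $i$ with $\zeta^i\ge b$ is binomial with mean at least $8q$, so it is at least $q$ with probability at least $\frac12$. Since $\mathbb P(\bar\zeta>b/2)\le\frac14$, (17) follows.

Anderson's inequality states that translating a symmetric convex set cannot increase its centered Gaussian measure. Hence both bounds remain true when arbitrary means are added to the variables $\zeta^i-\bar\zeta$.

At an inner time $t$ of episode $k$, the matrix $M=P(\theta_k)^\top\Sigma_tP(\theta_k)$ is $\mathcal F_{t-1}$-measurable. Since $\det V_t\le2\det V_{t_k}$, we have $V_t\preceq2V_{t_k}$, and so $\|M\|\ge H^{(k)}/2$. If $\xi$ is a top unit eigenvector of $M$, then agent $i$ has leverage at least $\|M\|(\xi^\top x^i_t)^2$.

Apply the bounds above to the variables $\xi^\top x^i_t$, conditioning on $J_t$ for the random rule. Given $\mathcal F_{t-1}$, with probability at least $c$,
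$$\Phi_{t+1}-\Phi_t\ge\log\Big(1+\sum_{j\in J_t}(z^j_t)^\top\Sigma_tz^j_t\Big)\ge\log(1+cgH^{(k)}).\tag{18}$$

Call a time $t\in(t_k,t_k+\ell_k)$ a success if $t\ge t_{k+1}$ or (18) holds. The fraction of successes has conditional mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. On that event, either the determinant doubles during the episode or (18) holds $c\ell_k$ times. This proves the first claim.

Truncating the increments of $\Phi$ at one and summing over episodes gives the second claim, because $\mathbb E\Phi_T\le C\lambda$. Since $H^{(k)}\le C$, summing (18) in the same way gives the third claim for inner times. First steps of episodes at most double that sum and add $C(1+\Phi_T)$. ∎

### A.4 Proof of Lemma 4

The formula for $L(\phi)$ gives the upper bounds on $\|L(\phi)\|$ and $\|F(\phi)\|$. It also gives $\mathsf RL(\phi)=-B_\phi^\top S(\phi)F(\phi)$. Hence $A_\phi=(I+B_\phi\mathsf R^{-1}B_\phi^\top S(\phi))F(\phi)$, which proves the lower bound.

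Write $B,L,S,F$ for the quantities at $\psi$, and use primes at $\psi'$. Let $\hat F=\psi'^\top P(\psi)$, and let
$$\hat S=\sum_{r\ge0}(\hat F^r)^\top(\mathsf Q+L^\top\mathsf RL)\hat F^r$$
be the cost matrix of gain $L$ in system $\psi'$. Define $\hat S'$ similarly for gain $L'$ in system $\psi$.

All four closed-loop matrices have norm at most $\min\{\delta,C\omega\}$, where $\omega=\|A_\psi\|+\|\Delta\|$. Comparing the series term by term gives
$$\|\hat S-S\|\le C\omega\eta,\qquad\|\hat S'-S'\|\le C\omega\eta'.\tag{19}$$

Put $K=L'-L$ and $G=\mathsf RL+B'^\top\hat S\hat F$. Subtracting Lyapunov equations gives the cost-difference identities (see Fazel et al., 2018)
$$\hat S-S'=\sum_r(\hat F^r)^\top K^\top(\mathsf R+B'^\top S'B')K\hat F^r,\tag{20}$$
$$S'-\hat S=\sum_r(F'^r)^\top\big[K^\top G+G^\top K+K^\top(\mathsf R+B'^\top\hat SB')K\big]F'^r.$$
Hence $c\|K\|^2\le\operatorname{Tr}(\hat S-S')\le C\|K\|\|G\|$, so $\|K\|\le C\|G\|$.

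Conversely,
$$G=-(\mathsf R+B'^\top S'B')K+B'^\top(\hat S-S')\hat F,$$
so $\|G\|\le C\|K\|$ by (20). Also
$$G=(B'-B)^\top SF+B'^\top(\hat S\hat F-SF),$$
so $|\|G\|-Y|\le C\eta$ by (19). These estimates prove (3).

Finally, $\hat S'\succeq S$ by optimality. Therefore
$$c\|K\|^2\le\operatorname{Tr}(\hat S-S')\le\operatorname{Tr}(\hat S-S)+\operatorname{Tr}(\hat S'-S')\le C\omega(\eta+\eta').$$
Together with (3) and $\eta\le C\omega$, this gives (4). ∎

### A.5 Proof of Lemma 5

With $f$ as in A.2, convexity and $f\ge0$ give $f(\psi)\le f(\phi)+\tau f(\theta)\le f(\phi)+C_0/4$. The density of $\psi$ is $(1-\tau)^{-dd_x}p_t(\phi)$, which is therefore at most $Cp_t(\psi)$.

By convexity, $\Theta$ contains the ball of radius $\tau\rho$ around $\psi$. Choose $h$, up to sign, as the coordinate vector that maximizes $\|h^\top S(\psi)F(\psi)\|$. Since $S(\psi)\succeq\mathsf Q$, Lemma 4 gives the bound on $Y$.

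The average of $f(\psi\pm avh^\top)$ over the two signs is $f(\psi)+\frac12a^2v^\top V_tv$. So we may choose the sign with $f(\psi')\le f(\psi)+\frac12$. Each value of $\psi'$ has at most $2d_x$ preimages, and each is moved by a translation. Thus the density of $\psi'$ is at most $2d_xe^{1/2}Cp_t$. ∎

### A.6 Proof of Lemma 6

Let $I_k$ be the indicator that $\mathcal A_k$ occurs or $t_k$ is not typical. Let $b_k=\ell_k\mathbf 1\{t/2\le t_k<t\}/(3\sqrt t)$. This weight is $\mathcal G_k$-measurable and lies in $[0,1]$. Hence
$$\mathbb E[e^{-b_kI_k}\mid\mathcal G_k]\le e^{-c_1b_k/2}.$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-T^{-3}$,
$$\sum\ell_kI_k\ge\frac{c_1}2\sum\ell_k-9\sqrt t\log T,$$
where both sums are over the window. By (2), $\sum\ell_k\ge t/2-C\sqrt t$, and discarding episodes costs at most $3C_1\lambda\sqrt t$. On $\mathcal E$, all these times are typical. The claim follows for $t\ge C\lambda^2$. ∎

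## Appendix B: Proof of Theorem 3

In this appendix, $\lambda=\log(enT)$ and $\delta'=(1+\delta)/2$. The vector $x_t=(x^i_t)_i$ lies in $\mathbb H=\{x\in\mathbb R^n:\sum_ix^i=0\}$ and satisfies
$$x_{t+1}=F_tx_t+w_t,\qquad F_t=A+BL_t,\qquad|F_t|\le\delta',$$
where $w_t$ is standard Gaussian on $\mathbb H$. Identity (15) remains valid.

### B.1 Upper bound

The policy estimates the cost of a gain from the size of the selected state.

**Concentration of the maximum.** Let $W=\max_i(\zeta^i-\bar\zeta)^2$, with $\zeta^i$ i.i.d. standard normal. By (17), $\mathbb EW\ge c\log n$. We show that $\operatorname{var}W\le C$, by the hazard-rate argument used in Boucheron and Thomas (2012).

The $\chi_1^2$ law has hazard rate at least $\frac12$. So $\max_i(\zeta^i)^2$ is distributed as a 2-Lipschitz function of the maximum of $n$ standard exponentials, and that maximum has variance $\sum_{i\le n}i^{-2}$. Centering changes $\max_i(\zeta^i)^2$ by at most $2|\bar\zeta|\max_i|\zeta^i|+\bar\zeta^2$, which is bounded in $L^2$.

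**Estimating the cost.** Let
$$\mathcal J(L)=\frac{\mathsf Q+\mathsf RL^2}{1-(A+BL)^2}.$$
In one *block*, apply a gain $L$ for $2b$ steps, where $b=\lceil C\lambda\rceil$. Let $\hat{\mathcal J}(L)$ be the average of $(\mathsf Q+\mathsf RL^2)(x^{j_t}_t)^2/\mathbb EW$ over the last $b$ steps.

Couple the block to a stationary process with the same gain and noises and an independent start. For a large enough constant in $b$, this changes the estimate by at most $(nT)^{-3}$ in $L^2$.

Given the past, the stationary estimate has mean $\mathcal J(L)$. By the Hermite expansion, a function of the stationary state has autocorrelation at most $(\delta')^s$ at lag $s$. So the variance of the stationary estimate is at most $C\nu^2$, where $\nu=1/(\sqrt b\log n)$.

**The policy.** We use the scheme of Kiefer and Wolfowitz (1952). Let $\mathcal L_0$ be the interval $\{L(\phi):\phi\in\Theta\}$, which lies in the interior of $\mathcal L$. Start from any $K_1\in\mathcal L_0$. In round $r$, run two blocks with gains $K_r\pm h_r$, where $h_r=c\sqrt\nu\,r^{-1/4}$ and $c$ keeps these gains in $\mathcal L$. Then set
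$$K_{r+1}=\operatorname{proj}_{\mathcal L_0}\Big(K_r-\frac2{\mathsf Rr}G_r\Big),\qquad G_r=\frac{\hat{\mathcal J}(K_r+h_r)-\hat{\mathcal J}(K_r-h_r)}{2h_r}.$$

The function $(L,y)\mapsto(\mathsf Q+\mathsf RL^2)/y$ is jointly convex and decreasing in $y>0$, and $1-(A+BL)^2$ is concave. So $\mathcal J$ is convex on $\mathcal L$. With $L^*=L(\theta)$, identity (20) gives
$$\mathcal J'(K)(K-L^*)\ge\mathcal J(K)-\mathcal J(L^*)\ge\mathsf R(K-L^*)^2.$$

The finite-difference bias is $O(h_r^2)$. The coupling error in $G_r$ is also $O(h_r^2)$ in $L^2$, since $h_r^3\ge c(nT)^{-3}$. Put $\Delta_r=\mathbb E(K_r-L^*)^2$. Then
$$\mathbb E[(K_r-L^*)G_r]\ge\tfrac{\mathsf R}2\Delta_r-Ch_r^4,\qquad\mathbb EG_r^2\le C(1+\nu^2/h_r^2).$$
Hence
$$\Delta_{r+1}\le(1-2/r)\Delta_r+C(r^{-2}+\nu r^{-3/2}),$$
and induction gives $\Delta_r\le C(r^{-1}+\nu r^{-1/2})$.

Apply (13) and (14) to blocks, with $|x|^2=\|x\|^2/n$. Since $b\ge\lambda$, the terms from the starts of blocks are absorbed, and (15) gives
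$$\breve R(T;\theta)\le C+Cb\sum_{r\le\lceil T/(4b)\rceil}(\Delta_r+h_r^2)\le C\lambda^2+C\frac{\sqrt T}{\log n}.\qquad∎$$

### B.2 Lower bound

Fix a policy, and let $\bar U=1+\sup_\theta\mathbb E_\theta\sum_{t\le T}(L_t-L(\theta))^2$. The hypothesis on $n$ lets us assume $n\ge4$. For $t\ge2$, Anderson's inequality and the lower tail of the $\chi^2_{n-1}$ law give $\mathbb P(\|x_t\|^2\le n/4)\le e^{-cn}\le1/T$. By (15), $\sup_\theta\breve R(T;\theta)\ge c\bar U-C$. It remains to show that $\bar U\ge c\sqrt T/\lambda$.

**Reduction to testing.** Fix an interior point $\theta^0$ with $A_{\theta^0}\ne0$. Put $L^0=L(\theta^0)$, $\theta^s=\theta^0+s(-L^0,1)$, and $b_t=L_t-L^0$. For the pair $(\theta^0,\theta^s)$ we have $\eta=0$. So (3) gives $cs\le|L(\theta^s)-L^0|\le Cs$ for $s\ge0$ with $\theta^s\in\Theta$.

Choose $s_*=C_3\sqrt{\bar U/T}$, with $C_3$ large. If $\theta^{s_*}\notin\Theta$, then $\bar U\ge cT$ and we are done. Otherwise $T(L(\theta^{s_*})-L^0)^2>16\bar U$.

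Let $f$ be the indicator of $\{\sum_tb_t^2\le4\bar U\}$, and write $\mathbb E_s$ for expectation under $\theta^s$. Markov's inequality and the triangle inequality give $\mathbb E_0f\ge\frac34$ and $\mathbb E_{s_*}f\le\frac14$. Also $\mathbb E_s\sum_tb_t^2\le C\bar U$ on $[0,s_*]$. We will prove that
$$\Big|\frac d{ds}\mathbb E_sf\Big|\le C\lambda\sqrt{\bar U}\qquad\text{on }[0,s_*].\tag{21}$$
Integrating (21) gives $\frac12\le C\lambda\bar U/\sqrt T$, as required.

**Removing the unobserved part of the score.** Given the private randomness, $f$ and the gains are functions of the observations. The density of the states is proportional to $\exp(-\frac12\sum_{t<T}\|x_{t+1}-F_tx_t\|^2)$ times the density of $x_1$. Define $\dot x_1=0$ and $\dot x_{t+1}=F_t\dot x_t+b_tx_t$. Differentiating the density gives
$$\frac d{ds}\mathbb E_sf=\mathbb E_s\Big[f\sum_{t<T}\langle\dot x_{t+1}-F_t\dot x_t,w_t\rangle\Big].\tag{22}$$

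We now integrate by parts away from the maximum, a device used for extrema of diffusions by Gobet and Kohatsu-Higa (2003). Put $v_1=0$. For $t\ge2$, put $\chi^{j_{t-1}}_t=1$ and
$$\chi^i_t=\big(1-\sqrt\lambda\,(\|x_t\|_\infty-|x^i_t|)\big)_+\quad(i\ne j_{t-1}),\qquad v^i_t=\frac1n\sum_l(1-\chi^i_t)(1-\chi^l_t)(\dot x^i_t-\dot x^l_t).$$
Given the earlier states, $v_t$ is a bounded Lipschitz function of $x_t$ with values in $\mathbb H$. Its coordinate $j_{t-1}$ vanishes, and so does every coordinate at which $|x^i_t|$ is maximal.

Fix the states at all times other than $t$, and fix $O_t$. The remaining coordinates of $x_t$ range over a polytope on which all observations are constant. Hence $f$ and all gains are constant on it. The field $v_t$ is tangent to this polytope and to its facets. The divergence theorem therefore gives
$$\mathbb E_s\big[f\,(\operatorname{div}v_t-\langle v_t,w_{t-1}\rangle+\langle F_tv_t,w_t\rangle)\big]=0,$$
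with the last term omitted for $t=T$. The divergence is taken in $x_t$. It is the same on the polytope and on $\mathbb H$, because the observed coordinates of $v_t$ vanish identically nearby.

Add these identities to (22), and put $y_t=\dot x_t-v_t$:
$$\frac d{ds}\mathbb E_sf=\mathbb E_s\Big[f\sum_{t<T}\big(\langle y_{t+1}-F_ty_t,w_t\rangle-\operatorname{div}y_{t+1}\big)\Big].$$
For a standard Gaussian $w$ and a Lipschitz field $y$, Gaussian integration by parts shows that $\langle y(w),w\rangle-\operatorname{div}y(w)$ has mean zero and variance at most $\mathbb E(\|y\|^2+\|\nabla y\|_F^2)$. So the summands are martingale differences, and
$$\Big|\frac d{ds}\mathbb E_sf\Big|^2\le C\sum_{t\le T}\mathbb E_s\big(\|y_t\|^2+\|\nabla y_t\|_F^2\big).\tag{23}$$

**Few agents are near the maximum.** Let $N_t$ be the number of agents with $|x^i_t|\ge\|x_t\|_\infty-\lambda^{-1/2}$. Since $\sum_l\dot x^l_t=0$, the definition of $v_t$ gives
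$$|y^i_t|\le2\|\dot x_t\|_\infty\Big(\chi^i_t+\frac1n\sum_l\chi^l_t\Big),\qquad\|\nabla y^i_t\|\le2\|\dot x_t\|_\infty\Big(\|\nabla\chi^i_t\|+\frac1n\sum_l\|\nabla\chi^l_t\|\Big).$$
Each $\chi^i_t$ is $2\sqrt\lambda$-Lipschitz, and at most $N_t+1$ of them are nonzero. Thus
$$\|y_t\|^2+\|\nabla y_t\|_F^2\le C\lambda(1+N_t)\|\dot x_t\|_\infty^2.\tag{24}$$

Condition on the history up to time $t-1$. Let $\mathbf e_i$ be the $i$th coordinate vector, and translate the event $\{\pm x^i_t\ge\|x_t\|_\infty-\lambda^{-1/2}\}$ by $\pm3\lambda^{-1/2}(\mathbf e_i-\mathbf 1/n)$. Since $n\ge4$, the image lies in $\{j_t=i\}$.

This translation reduces the Gaussian density by at most a constant factor, unless the noise exceeds $2\sqrt\lambda$ in its direction. So the event has conditional probability at most $C\,\mathbb P(j_t=i\mid\text{history})+e^{-2\lambda}$. Summing over agents and signs shows that $N_t$ has conditional mean at most $C$.

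The same history determines $\dot x_t$, and its recursion gives
$$\sum_t\|\dot x_t\|_\infty^2\le C\sum_tb_t^2\|x_t\|_\infty^2.$$
The coordinates of $x_t$ are uniformly sub-Gaussian, so $\mathbb E_s(\max_{t\le T}\|x_t\|_\infty^2-C\lambda)_+\le1/T$. Therefore $\mathbb E_s\sum_t\|\dot x_t\|_\infty^2\le C\lambda\bar U$. Substituting in (24) and (23) proves (21). ∎
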